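# A Sharp Noise Threshold for the Convergence of Power-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-policy iteration, introduced by Jang, Mballo, Tomlin, and Kim, computes a stochastic control barrier function (SCBF) by alternating a power step with any improving update of a backup policy. Its convergence was left open. We study this question for full-rank noise on a bounded Lipschitz domain in $\mathbb R^n$. The decay rates always converge, and every computed iterate is an SCBF. The iterates themselves converge if an effective dimension of the controlled noise is less than $n+2$. Our main result is that this threshold cannot be improved. For each $n\ge2$, we construct a system of effective dimension exactly $n+2$, with smooth, improving, non-greedy updates whose iterates have an infinite-dimensional set of limit points. A second example limits the speed of greedy updates. For a single integrator with small noise, any fixed horizon, and a suitable warm start, each iteration only halves the decay rate, although the spectral gaps tend to infinity.

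## I. Introduction

### A. Motivation

Jang et al. [1] show that the dominant eigenfunction of a killed diffusion is an SCBF, and that its values rank states by long-term safety. For a fixed backup policy, they prove that power iteration finds this function at a rate governed by the spectral gap.

Their main algorithm also changes the policy. Before each power step, it may select any Lipschitz policy that does not decrease the generator applied to the current iterate. Its convergence is reported in [1] as an empirical observation.

There is a natural route to a proof. The decay rate can improve only by a finite total amount. If every change in the eigenfunction required a proportional improvement, the eigenfunctions would converge. We find that the validity of this argument depends on how strongly the input can reshape the noise.

### B. Summary of Contributions

We address the following question:

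> Which guarantees of fixed-policy power iteration survive when the policy is updated?

Throughout, the noise has full rank and the domain is bounded and Lipschitz. The answer involves an effective noise dimension $\nu\ge n$, which equals $n$ when the noise does not depend on the input.

1. **The rates converge, and so do the iterates if $\nu<n+2$** (Theorems 1 and 2). This holds for every horizon, initial guess, and permitted sequence of updates.
2. **The iterates can fail to converge at $\nu=n+2$** (Theorem 3). In each dimension $n\ge2$, the safety ranking of two fixed states can reverse infinitely often while the total improvement in the rate is arbitrarily small. The example meets all assumptions of [1]. Its updates are not greedy, and its policies necessarily have no common Lipschitz bound.
3. **The spectral gap does not bound the number of greedy iterations** (Theorem 4). For a single integrator with noise variance $2/L$ and a suitable warm start, reaching twice the optimal rate takes order $L$ iterations at any fixed horizon. Every policy visited has a gap of order at least $L$.

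### C. Related Work

*1) Partial policy evaluation:* Power-policy iteration is a continuous-time relative of modified policy iteration. Van der Wal [2] analyzed the average-reward version. Murthy, Moharrami, and Srikant [3] proved convergence of the multiplicative version for finite irreducible models with greedy updates, after an aperiodicity transformation. The monotone ratio in Theorem 1 is adapted from these works.

*2) Controlled diffusions:* Arapostathis, Biswas, and Pradhan [4] proved convergence of eigenvalues and eigenfunctions under exact evaluation, greedy updates, and input-independent noise. Recent work treats relative value iteration [5] and finite-horizon Howard iteration with controlled noise [6]. We know of no earlier threshold or nonconvergence example for the update rule of [1].

*3) Iteration counts:* Exponential lower bounds for Howard's method are known on specially constructed finite models [7], [8]. Theorem 4 instead gives the asymptotic trajectory of the rates for a scalar linear system under partial evaluation. It leads to Heron's square-root recursion, which also arises in Kleinman's iteration for scalar Riccati equations [9].

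*4) Elliptic and parabolic estimates:* We use the Harnack inequality for quotients of Húska, Poláčik, and Safonov [10]. Radial barriers and effective dimensions go back to Gilbarg and Serrin [11] and Meyers and Serrin [12]. Lemma 2 is an application of those classical barriers, and we claim no novelty for it.

### D. Notation

The space $C_0(\Omega)$ of continuous functions vanishing on $\partial\Omega$ carries the supremum norm $\|\cdot\|$. For symmetric matrices, $a:b=\operatorname{Tr}(ab)$ and $|a|$ is the operator norm. The ball $2B$ has the center of $B$ and twice its radius. Positive constants $c,C$ may change from line to line but never depend on the iteration index.

## II. Problem Formulation

### A. Dynamics and Barrier Functions

Consider $dX=f(X,u)\,dt+\sigma(X,u)\,dW$ in $\mathbb R^n$. The coefficients are locally Lipschitz, and $u$ ranges over a compact set $U$. Put

$$a=\tfrac12\sigma\sigma^\top,\qquad \mathcal A^u\beta=a(x,u):D^2\beta+f(x,u)\cdot\nabla\beta .$$

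**Assumption 1.** The safe domain $\Omega$ is bounded, connected, and Lipschitz. The matrix $a(x,u)$ is positive definite on $\overline\Omega\times U$.

The boundary condition is stronger than the exterior cone condition of [1], but it covers all the domains used there.

Let $\Pi$ be the set of Lipschitz policies $\overline\Omega\to U$, and let $\tau_\Omega$ be the exit time. For $\pi\in\Pi$, write $\mathcal A^\pi\beta(x)=\mathcal A^{\pi(x)}\beta(x)$ and

$$T_s^\pi\beta(x)=\mathbb E_x^\pi\big[\beta(X_s)1_{\{\tau_\Omega>s\}}\big].$$

We use the following facts from [1, Theorems 3–6 and 8, Lemmas 1 and 2].

- $T^\pi$ is a holomorphic contraction semigroup on $C_0(\Omega)$, generated by the Dirichlet realization of $\mathcal A^\pi$. For $s>0$, it is positivity improving and maps into $C^2(\Omega)$.
- Its dominant eigenvalue $e^{-\gamma^\pi s}$ is simple and isolated. It has an eigenfunction $\psi^\pi>0$ of norm one and a strictly positive dual eigenfunctional. Normalized power iteration from any nonzero nonnegative function converges to $\psi^\pi$.
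- The ratio of the safety probabilities from $x$ and $y$ tends to $\psi^\pi(x)/\psi^\pi(y)$ as the time horizon grows.

A positive $h\in C_0(\Omega)\cap C^2(\Omega)$ is an SCBF with rate $\gamma\ge0$ and backup policy $\pi$ if $\mathcal A^\pi h\ge-\gamma h$.

### B. Power-Policy Iteration

Fix a horizon $t>0$. A *run* of [1, Algorithm 2] starts from $\pi_0\in\Pi$ and $0\le\psi_0\in C_0(\Omega)\cap C^2(\Omega)$ with $\|\psi_0\|=1$. At each iteration it selects any $\pi_{k+1}\in\Pi$ such that

$$\mathcal A^{\pi_{k+1}}\psi_k\ge\mathcal A^{\pi_k}\psi_k\quad\text{in }\Omega, \tag{1}$$

and sets

$$r_{k+1}=\|T_t^{\pi_{k+1}}\psi_k\|,\qquad \psi_{k+1}=\frac{T_t^{\pi_{k+1}}\psi_k}{r_{k+1}},\qquad \gamma_{k+1}=-\frac{\log r_{k+1}}t .$$

Keeping the current policy is permitted. An update is *greedy* if it maximizes $\mathcal A^u\psi_k$ pointwise.

**Definition 1 (Effective Noise Dimension).** For a positive definite matrix $a$, let $N(a)=\operatorname{Tr}a/\lambda_{\min}(a)$. Define

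$$\nu=\inf_{x\in\Omega}\ \inf_{M\text{ invertible}}\ \max_{u\in U}N\big(Ma(x,u)M^\top\big).$$

We have $\nu=n$ if $n=1$, or if there is a state at which the input at most rescales $a$. For $n\ge2$, we have $\nu<n+2$ if there is a state at which every $a(x,u)$ has condition number less than $(n+1)/(n-1)$.

## III. Convergence Below the Threshold

We first show that the rates always converge. We then show that, when $\nu<n+2$, the improvement in the rate controls the movement of the iterates.

### A. Estimates That Are Uniform in the Policy

The Harnack inequality of [10] applies to positive solutions of a nondivergence parabolic equation that vanish on the lateral boundary of a Lipschitz cylinder. In our notation, it gives

$$\sup_\Omega\frac{T_s^\pi\beta_1}{T_s^\pi\beta_2}\le K\inf_\Omega\frac{T_s^\pi\beta_1}{T_s^\pi\beta_2}\qquad(s\ge t/2) \tag{2}$$

for nonnegative $\beta_1,\beta_2\in C_0(\Omega)$ with $\beta_2\ne0$. The constant $K$ depends only on $t$, $\Omega$, the ellipticity bounds, and the bound on $f$.

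We also use three Krylov–Safonov estimates [13, Theorem 9.22, Corollaries 9.25 and 9.29], whose constants do not depend on $\pi$.

- *Weak Harnack inequality.* For some $p_0>0$, if $d\ge0$ and $\mathcal A^\pi d\le\epsilon$ on $2B\subset\Omega$, with $\epsilon\ge0$, then $\|d\|_{L^{p_0}(B)}\le C(\inf_Bd+\epsilon)$.
- *Harnack inequality.* If $d\ge0$ and $\mathcal A^\pi d=0$ on $2B\subset\Omega$, then $\sup_Bd\le C\inf_Bd$, with $C$ independent of $B$.
- *Global Hölder estimate.* The functions $\beta\in C_0(\Omega)\cap C^2(\Omega)$ with $\|\beta\|+\|\mathcal A^\pi\beta\|\le1$ are bounded in a Hölder norm on $\overline\Omega$.

**Lemma 1 (Comparison).** *Let $\pi\in\Pi$.*

*(a) If $0\ne\beta\ge0$ belongs to $C_0(\Omega)\cap C^2(\Omega)$ and $\mathcal A^\pi\beta\ge-\gamma\beta$, then $T_s^\pi\beta\ge e^{-\gamma s}\beta$ and $\gamma^\pi\le\gamma$. If instead $\mathcal A^\pi\beta\le-\gamma\beta$, both conclusions are reversed.*

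*(b) For a ball $B=B_R(x_B)$ with closure in $\Omega$, let $\beta_B=(1-|x-x_B|^2/R^2)_+^3$. Then $T_t^\pi\beta_B\ge c_B\beta_B$, with $c_B>0$ independent of $\pi$.*

*Proof.* For (a), apply Itô's formula to $e^{\gamma s}\beta(X_s)$, stopped on leaving compact sets that exhaust $\Omega$. Bounded convergence gives the semigroup inequality. Applying the dual eigenfunctional gives the inequality for $\gamma^\pi$.

For (b), write $\beta_B=h^3$ in $B$. Ellipticity gives $\mathcal A^\pi h^3\ge h\,[c(1-h)-Ch]\ge-C'h^3$. Now apply (a). ∎

### B. Convergence of the Rates

For $k\ge1$, define

$$g_k=-\frac{\mathcal A^{\pi_k}\psi_k}{\psi_k},\qquad \overline\gamma_k=\sup_\Omega g_k,\qquad \underline\gamma_k=\inf_\Omega g_k .$$

**Theorem 1 (Rates and Certificates).** *Under Assumption 1, every run has the following properties.*

1. *For $k\ge1$, $\psi_k$ is an SCBF with backup policy $\pi_k$ and finite rate $\overline\gamma_k$. These rates are nonincreasing.*
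2. *The sequences $\overline\gamma_k$, $\gamma^{\pi_k}$, and $\gamma_k$ have a common limit $\gamma_\infty$.*
3. *The iterates are precompact in $C_0(\Omega)$, and both $\|\psi_{k+1}-\psi_k\|$ and $\|\psi_k-\psi^{\pi_k}\|$ tend to zero.*

*Proof.* Write $\psi_k=T^{\pi_k}_{t/2}\beta$, where $\beta>0$ lies in the domain of the generator. Then

$$|g_k|\le \frac{T^{\pi_k}_{t/2}|\mathcal A^{\pi_k}\beta|}{T^{\pi_k}_{t/2}\beta},$$

which is bounded by (2). Lemma 1 gives $\underline\gamma_k\le\gamma^{\pi_k}\le\overline\gamma_k$. In particular, $\overline\gamma_k\ge0$.

Abbreviate $T=T^{\pi_{k+1}}$ and $\mathcal A=\mathcal A^{\pi_{k+1}}$. By (1), $\mathcal A\psi_k\ge-\overline\gamma_k\psi_k$. Lemma 1 and the semigroup property show that $e^{\overline\gamma_ks}T_s\psi_k$ is nondecreasing in $s$. Therefore $z=(\mathcal A+\overline\gamma_k)T_{t/2}\psi_k$ is a nonnegative element of $C_0(\Omega)$, and

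$$\overline\gamma_k-g_{k+1}=\frac{T_{t/2}z}{T_{t/2}(T_{t/2}\psi_k)} .$$

Applying (2), we obtain

$$\delta_k:=\overline\gamma_k-\overline\gamma_{k+1}\ge0,\qquad \overline\gamma_k-\underline\gamma_{k+1}\le K\delta_k,\qquad \sum_k\delta_k<\infty. \tag{3}$$

Thus $\overline\gamma_k$, $\underline\gamma_k$, and $\gamma^{\pi_k}$ have a common limit. The functions $\mathcal A^{\pi_k}\psi_k$ are uniformly bounded, so the Hölder estimate gives precompactness.

Next, set $q_k=e^{-\overline\gamma_kt}/r_{k+1}$ and $d_k=\psi_{k+1}-q_k\psi_k$. Lemma 1 gives $d_k\ge0$, and hence $q_k\le1$. By (3),

$$\mathcal Ad_k\le-\underline\gamma_{k+1}\psi_{k+1}+\overline\gamma_kq_k\psi_k\le K\delta_k. \tag{4}$$

Also,

$$T_td_k\le\big(e^{-\underline\gamma_{k+1}t}-e^{-\overline\gamma_kt}\big)\psi_{k+1}\le C\delta_k .$$

Since $d_k\ge(\inf_Bd_k)\beta_B$, evaluating at $x_B$ and using Lemma 1(b) yields

$$\inf_Bd_k\le C_B\delta_k. \tag{5}$$

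By (4), (5), and the weak Harnack inequality, every uniform limit point of $d_k$ is zero. Precompactness gives $\|d_k\|\to0$. Hence $q_k\to1$, $\gamma_k\to\gamma_\infty$, and $\|\psi_{k+1}-\psi_k\|\to0$.

Finally, let $m$ and $M$ be the infimum and supremum of $\psi_k/\psi^{\pi_k}$. By (2) and normalization, $0<m\le1\le M<\infty$. Put $\omega=t(\overline\gamma_k-\underline\gamma_k)$. By Lemma 1, applying $T_t^{\pi_k}$ to the numerator and denominator changes this quotient by a factor in $[e^{-\omega},e^\omega]$. Inequality (2), applied to $\psi_k-m\psi^{\pi_k}$ and $\psi^{\pi_k}$, therefore gives

$$e^{-\omega}M-m\le K(e^\omega-1)m .$$

Since $\omega\to0$, both $m$ and $M$ tend to one. ∎

In particular, the stopping test $\|\psi_k-\psi_{k-1}\|\le\epsilon_{\rm tol}$ of [1] is always eventually met, without freezing the policy.

### C. Convergence of the Iterates

The exponent $p_0$ may be smaller than one. In that case the weak Harnack inequality does not allow us to sum the increments $d_k$. Below the threshold, exponent one is available.

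**Lemma 2 (An Integral Bound).** *Suppose $\pi\in\Pi$ and $N(a(x,\pi(x)))\le N_0<n+2$ on $B_{R_0}(x_0)\subset\Omega$. There are $R\in(0,R_0/7)$ and $C$, depending only on $n,N_0,R_0$, and the ellipticity and drift bounds, such that, with $B=B_R(x_0)$,*

$$\int_Bd\le C\big(\inf_Bd+\epsilon\big)$$

*whenever $0\le d\in C^2(\Omega)$, $\epsilon\ge0$, and $\mathcal A^\pi d\le\epsilon$.*

*Proof.* Translate $x_0$ to the origin. For suitable constants, $C_1-C_2e^{\mu x_1}$ is nonnegative on $B_{R_0}$, and its image under $\mathcal A^\pi$ is at most $-1$ there. Adding $\epsilon$ times this function reduces the claim to $\epsilon=0$.

If $n=1$, then $d$ is nonnegative and concave in the natural scale of the diffusion. This change of variable is uniformly bi-Lipschitz, so $\sup_Bd\le C\inf_Bd$.

Let $n\ge2$ and choose $p\in(N_0-2,n)$. With $z=x-y$ and $e=z/|z|$,

$$\mathcal A^\pi|z|^{-p}=p|z|^{-p-2}\big[(p+2)e^\top ae-\operatorname{Tr}a-f\cdot z\big].$$

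Since $p+2>N_0$, we can choose $R$ so that this is nonnegative for $x\in B_{R_0}$ and $0<|z|\le4R$.

The coefficients of $\mathcal A^\pi$ are Lipschitz, so it has a classical Green function $G$ on $B_{6R}$. We may write

$$d(x)=h(x)+\int_{B_{6R}}G(x,y)\,(-\mathcal A^\pi d)(y)\,dy,\qquad h\ge0,\quad\mathcal A^\pi h=0 .$$

It suffices to prove $\int_Bv\le C\inf_Bv$ for $v=h$ and for each $v=G(\cdot,y)$. The Harnack inequality does this for $h$ and for $y\notin2B$.

For $y\in2B$ and $r\le3R$, let $m(r)$ be the minimum of $G(\cdot,y)$ on $|z|=r$. Comparison on the annulus $r<|z|<4R$ gives

$$G(x,y)\ge m(r)\,r^p\big(|z|^{-p}-(4R)^{-p}\big).$$

Hence $m(r)\le Cr^{-p}m(3R)$. A Harnack chain along the sphere gives $G(x,y)\le Cm(|z|)$. The minimum principle gives $G(\cdot,y)\ge m(3R)$ on $B_{3R}(y)\supset B$. Therefore

$$G(x,y)\le C|x-y|^{-p}\inf_BG(\cdot,y)\qquad(x\in B).$$

This bound is integrable because $p<n$. ∎

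**Theorem 2 (Convergence Below the Threshold).** *Under Assumption 1, if $\nu<n+2$, then in every run $\psi_k$ and $\psi^{\pi_k}$ converge uniformly to a common positive limit $\psi_\infty$.*

*Proof.* After a linear change of coordinates, continuity and compactness of $U$ give one ball on which Lemma 2 applies to every policy. By (4) and (5), $\int_Bd_k\le C\delta_k$.

Apply (2) to $\psi_{k-1}/r_k$ and $\beta_B$. The supremum of $\psi_k/T_t^{\pi_k}\beta_B$ is at least one, so

$$\psi_k\ge c_B\beta_B/K. \tag{6}$$

Thus $I_k=\int_B\psi_k$ is bounded above and away from zero, and

$$q_k\ge(1-C\delta_k)\,I_{k+1}/I_k .$$

By (3), the products $Q_k=\prod_{j\ge k}q_j$ are positive and tend to one. Since $d_k\ge0$, the functions $Q_k\psi_k$ are nondecreasing in $k$. They are bounded by one, so $\psi_k$ converges pointwise. Theorem 1 makes the convergence uniform and gives the same limit for $\psi^{\pi_k}$. Positivity follows from (6), which holds for every interior ball. ∎

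The conclusion also holds, for any $\nu$, if the policies share a Lipschitz bound. To see this, apply Lemma 2 in coordinates where $a(x_0,\pi_k(x_0))=I$. The resulting ellipsoids contain a common ball, on which the integral bound holds uniformly in $k$.

**Corollary 1 (Optimality).** *In addition to Assumption 1, suppose that $\sigma$ does not depend on $u$ and that $\max_u\mathcal A^u\psi_k-\mathcal A^{\pi_{k+1}}\psi_k\to0$ in measure. Then $\gamma_\infty=\inf_{\pi\in\Pi}\gamma^\pi$.*

*Proof.* Theorem 2 applies. Interior estimates [13, Theorem 9.11] improve its conclusion to convergence in $C^1_{\rm loc}$ and weak convergence in $W^{2,p}_{\rm loc}$ for $n<p<\infty$. Hence $f(x,\pi_{k+1})\cdot\nabla\psi_{k+1}$ tends to $\max_uf(x,u)\cdot\nabla\psi_\infty$ in $L^p_{\rm loc}$.

Passing to the limit in $\mathcal A^{\pi_k}\psi_k=-g_k\psi_k$ gives $\max_u\mathcal A^u\psi_\infty=-\gamma_\infty\psi_\infty$ almost everywhere. The proof of Lemma 1(a), with the Itô–Krylov formula, shows that $\gamma^\pi\ge\gamma_\infty$ for every $\pi$. Since $\gamma^{\pi_k}\to\gamma_\infty$, the claim follows. ∎

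## IV. Nonconvergence at the Threshold

### A. The System

Let $n\ge2$ and let $\Omega$ be the unit ball. Consider

$$dX=-X\,dt+(2u)^{1/2}dW,\qquad \mathcal A^u\beta=u:D^2\beta-x\cdot\nabla\beta. \tag{7}$$

The input is a symmetric matrix in the compact convex set

$$U=\Big\{u:\ \tfrac1{18n}I\le u\le7I,\quad \lambda_{\max}(u)\le\tfrac{n+1}{n-1}\lambda_{\min}(u)\Big\}.$$

The square root is Lipschitz on $U$, and we extend it to a Lipschitz map. Assumption 1 holds, and $\nu\le n+2$.

Put $w=1-|x|^2$. The constant policy $I/n$ has dominant eigenfunction $w$ and rate $2$. Define the convex cone

$$\mathcal K=\big\{c(w+\zeta):\ c>0,\ \zeta\in C_c^\infty(\Omega),\ \max|D^2\zeta|<1\big\},$$

and write $c(\phi)$ for the coefficient $c$ of $\phi\in\mathcal K$.

**Theorem 3 (Sharpness of the Threshold).** *For every $n\ge2$, $t>0$, and $\eta\in(0,1)$, system (7) has a run with smooth policies, starting from $\pi_0=I/n$ and $\psi_0=w$, such that:*

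1. *whenever the policy changes, (1) is strict at every point of $\Omega$;*
2. *$2-\eta\le\gamma^{\pi_k}\le2$ for all $k$;*
3. *for every $\phi\in\mathcal K$, the function $\phi/\|\phi\|$ is a uniform limit point of both $\psi_k$ and $\psi^{\pi_k}$.*

*In particular, the iterates do not converge, and $\nu=n+2$.*

We will add small bumps to the eigenfunction, one at a time. Around each bump, the policy makes the radial noise as weak as $U$ permits relative to the tangential noise. The bump can then decay like $|z|^{-n}$. The required improvement in the rate is set by its tail, while its mass grows logarithmically as its core shrinks. A fixed amount of mass can therefore be added for an arbitrarily small improvement.

### B. Policies with a Prescribed Eigenfunction

A *shape field* is a smooth symmetric matrix field $S$ on $\overline\Omega$ such that $\frac{n-1}{n+1}I\le S\le I$ and $S=I$ near $\partial\Omega$. For $\phi\in\mathcal K$ and $\gamma\in[1,2]$, define

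$$\pi[\phi,\gamma,S]=\theta S,\qquad \theta=\frac{\gamma\phi-x\cdot\nabla\phi}{-S:D^2\phi}. \tag{8}$$

To check that this policy takes values in $U$, scale so that $c(\phi)=1$. Then $-3I\le D^2\phi\le-I$, and hence $w/2\le\phi\le3w/2$. Taylor's formula gives

$$\phi(0)\le\phi-x\cdot\nabla\phi\le\phi(0)+\tfrac32 .$$

The numerator in (8) thus lies in $[1/2,9/2]$, and the denominator lies in $[2/3,3n]$. It follows that $1/(6n)\le\theta\le7$ and $\theta S\in U$.

By construction, $\mathcal A^{\pi[\phi,\gamma,S]}\phi=-\gamma\phi$. By Lemma 1 and simplicity, the policy has rate $\gamma$ and dominant eigenfunction $\phi/\|\phi\|$.

We say that a smooth function $d$, paired with a shape field $S$, has *price* $p>0$ at $\phi$ if

$$\big(\mathcal A^{\pi[\phi,\gamma,S]}+\gamma\big)d\le p\,w\quad\text{in }\Omega,\ \text{for all }\gamma\in[1,2].$$

Prices scale linearly under positive multiples of $d$.

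**Lemma 3 (Decomposition at a Small Price).** *Let $\phi'\in\mathcal K$ be a multiple of $w$ on the collar $\{w\le h_0\}$, where $0<h_0\le1/2$. For every $\eta>0$, there is a decomposition $\phi'=d_1+\dots+d_m$, with shape fields $S_i$ and positive numbers satisfying $\sum_ip_i\le\eta$, such that:*

- *for $i<m$, $d_i\in C_c^\infty(\Omega)$, and $(d_i,S_i)$ has price $p_i$ at every $\phi\in\mathcal K$;*
- *$(d_m,S_m)$ has price $p_m$ at every $\phi\in\mathcal K$ that is a multiple of $w$ on the collar.*

*Proof.* By scaling, assume $c(\phi')=1$.

*The boundary piece.* Fix a smooth, bounded, increasing function $H$ on $[0,\infty)$, with $H(y)=y$ for $y\le1$ and $H''<0$ for $y>1$. Set $d_m=hH(w/h)$, $S_m=I$, and $y=w/h$. For the generator $\mathcal A$ of (8),

$$(\mathcal A+\gamma)d_m=H'(y)\mathcal Aw+\frac{4\theta|x|^2}{h}H''(y)+\gamma hH(y). \tag{9}$$

On the collar, $\mathcal Aw=-\gamma w$ and $|x|^2\ge1/2$. Therefore

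$$\frac{(\mathcal A+\gamma)d_m}{w}\le\frac{2(H-yH')}{y}+\frac{H''}{3nh^2y}.$$

The first term vanishes for $y\le1$ and tends to zero at infinity. It is at least $\eta/3$ only on a compact subset of $(1,\infty)$, where $H''$ is negative and bounded away from zero. The sum is therefore at most $\eta/3$ for small $h$.

Off the collar, $H'(y)\le H(y)/y\le Ch/h_0$. So (9) is at most $Ch/h_0$, which is below $\eta w/3$ for small $h$. Thus $d_m$ has price $\eta/3$.

For small $h$, the remainder $F=\phi'-d_m$ belongs to $C_c^\infty(\Omega)$ and is nonnegative. Indeed, $H(y)\le y$ handles the collar, and elsewhere $\phi'\ge h_0/2\ge h\sup H$.

*One bump.* Let $z=x-x'$, with center $x'\in\operatorname{supp}F$. Put

$$r=|z|,\qquad R=(\rho^2+r^2)^{1/2},\qquad b(r)=R^{-n}+R^{-n+1/2}.$$

Differentiation in $r$ gives

$$(R^{-q})'=-qrR^{-q-2},\qquad (R^{-q})''=-qR^{-q-2}\Big(1-(q+2)\frac{r^2}{R^2}\Big).$$

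Consequently $b''\le0$ for $r\le\rho/\sqrt{n+1}$, and

$$b''+\frac{n+1}{r}\,b'\le-\tfrac12\big(n-\tfrac12\big)R^{-n-3/2}\le-\tfrac34R^{-n-3/2}. \tag{10}$$

Fix a small $r_1$ with $3r_1<\operatorname{dist}(\operatorname{supp}F,\partial\Omega)$, and take $0<\rho\le r_1$. Let $\chi(r)\in[0,1]$ be smooth, equal to one on $[\rho/\sqrt{n+1},r_1]$, and equal to zero near $0$ and for $r\ge2r_1$. Use the shape field

$$S=I-\frac{2\chi}{n+1}\,\frac{zz^\top}{r^2}.$$

For $r\le r_1$, either $\chi=1$ or $b''\le0$. Hence (10) gives

$$S:D^2b=\Big(1-\frac{2\chi}{n+1}\Big)b''+\frac{n-1}{r}b'\le\frac{n-1}{n+1}\Big(b''+\frac{n+1}{r}b'\Big)\le-\tfrac14R^{-n-3/2}.$$

Including the drift and the factor $\theta$, we get

$$(\mathcal A+\gamma)b\le-\frac{R^{-n-3/2}}{24n}+C_nR^{-n-1}\le0\qquad(r\le r_1),$$

provided $r_1$ was chosen small enough in terms of $n$.

Let $k_\rho=\xi b$, where $\xi(r)\in[0,1]$ is a fixed smooth cutoff equal to one for $r\le r_1$ and zero for $r\ge2r_1$. On $r_1\le r\le2r_1$, the $C^2$ norm of $k_\rho$ is bounded uniformly in $\rho$, and $w\ge r_1$. Thus $k_\rho(\cdot-x')$ has a price $P$ independent of $\rho$, $x'$, and $\phi$.

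*Many bumps.* As $\rho\to0$,

$$M_\rho:=\int k_\rho\ge\int_{|z|\le r_1}(\rho^2+|z|^2)^{-n/2}dz\longrightarrow\infty .$$

The mass outside any fixed ball about the origin stays bounded. Hence $k_\rho/M_\rho$ is an approximate identity, and $F*k_\rho/M_\rho\to F$ in $C^2$.

For fixed $\rho$, approximate this convolution in $C^2$ by a finite sum $\sum_ic_ik_\rho(\cdot-x_i')$. Here $x_i'$ lies in the $i$th cell of a fine partition of $\operatorname{supp}F$, and $c_iM_\rho$ is the integral of $F$ over that cell. Take the nonzero terms as $d_1,\dots,d_{m-2}$. Their total price is $P\int F/M_\rho$, which is at most $\eta/3$ for small $\rho$.

Let $d_{m-1}$ be $F$ minus this sum. It is supported in $\{w\ge r_1\}$, and its $C^2$ norm can be made arbitrarily small. With $S_{m-1}=I$, it then has price $\eta/3$. ∎

### C. Construction of the Run

Call $(\phi,\gamma,S)\to(\tilde\phi,\tilde\gamma,\tilde S)$ an *improving step* if $\tilde\gamma<\gamma$ and

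$$\mathcal A^{\pi[\tilde\phi,\tilde\gamma,\tilde S]}\phi>-\gamma\phi\quad\text{in }\Omega. \tag{11}$$

**Lemma 4 (Moving the Eigenfunction).** *Let $\phi,\phi'\in\mathcal K$, $\gamma\in(1,2]$, and $0<\eta<\gamma-1$. Finitely many improving steps lead from any triple $(\phi,\gamma,S)$ to a triple $(\phi+\phi',\gamma',S')$ with $\gamma'\ge\gamma-\eta$.*

*Proof.* Scale both functions so that $c(\phi)=1$. Choose a collar on which both are multiples of $w$, and decompose $\phi'$ by Lemma 3 with total price at most $\eta/3$. Starting from $\phi$, add $d_1/J,\dots,d_m/J$ in order, and repeat this round $J$ times.

Every intermediate function has the form $\phi+s\phi'+e/J$. Here $s\in[0,1]$, and $e$ is zero or one of the compactly supported sums $d_1+\dots+d_i$ with $i<m$. The Hessian bound defining $\mathcal K$ holds with a uniform margin on the segment $\phi+s\phi'$. So for large $J$, all intermediate functions lie in $\mathcal K$ with coefficient at least one.

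Immediately after $d_m/J$ is added, $e=0$ and the function is a multiple of $w$ on the collar. Each price is therefore valid at the function produced by the corresponding addition.

Let $\hat\phi$ and $\hat\gamma$ be the current function and rate. When adding $d_i/J$, use the shape field $S_i$ and the rate $\tilde\gamma=\hat\gamma-3p_i/J$. The new policy $\tilde\pi$ satisfies $(\mathcal A^{\tilde\pi}+\tilde\gamma)(\hat\phi+d_i/J)=0$. Since $\hat\phi\ge w/2$,

$$(\mathcal A^{\tilde\pi}+\hat\gamma)\hat\phi=\frac{3p_i}{J}\hat\phi-\frac1J(\mathcal A^{\tilde\pi}+\tilde\gamma)d_i\ge\frac{p_iw}{2J}>0 .$$

This is (11). The total decrease of the rate is $3\sum_ip_i\le\eta$. ∎

*Proof of Theorem 3.* Let $\phi^{(1)},\phi^{(2)},\dots$ list a countable subset of $\mathcal K$ that is dense in the supremum norm, with each element appearing infinitely often. Start from $(w,2,I)$. At stage $j$, use Lemma 4 to add a multiple of $\phi^{(j)}$, lowering the rate by at most $2^{-j}\eta$. Take the multiple so large that the normalized result is within $1/j$ of $\phi^{(j)}/\|\phi^{(j)}\|$. This gives an infinite chain of improving steps with rates in $[2-\eta,2]$.

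It remains to realize the chain with the given horizon $t$. Consider one step, with policies $\pi=\pi[\phi,\gamma,S]$ and $\tilde\pi=\pi[\tilde\phi,\tilde\gamma,\tilde S]$. While the run keeps $\pi$, its iterates converge uniformly to $\phi/\|\phi\|$. They also converge in $C^2(\overline\Omega)$. Indeed, the coefficients and boundary are smooth, so parabolic regularity makes $T_t^\pi$ bounded from $C_0(\Omega)$ to $C^2(\overline\Omega)$.

Near the boundary, both eigenfunctions are multiples of $w$ and both shape fields equal $I$. There (8) reads $\theta=(\gamma w+2|x|^2)/(2n)$. For large $k$ we have $\Delta\psi_k<0$ on $\overline\Omega$, so on this part of $\Omega$,

$$(\mathcal A^{\tilde\pi}-\mathcal A^\pi)\psi_k=-\frac{(\gamma-\tilde\gamma)w}{2n}\,\Delta\psi_k>0 .$$

On the remaining compact set, (11) and $C^2$ convergence give $(\mathcal A^{\tilde\pi}-\mathcal A^\pi)\psi_k>0$ for large $k$.

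The run may therefore switch to $\tilde\pi$ after finitely many iterations, with (1) strict everywhere. At the end of stage $j$, keep the policy until the iterate is also within $1/j$ of its eigenfunction. This proves the three claims. Theorem 2 excludes $\nu<n+2$, so $\nu=n+2$. ∎

To see the effect on the safety ranking, take two states $x$ and $-x$ in $\Omega\setminus\{0\}$. Choose an odd $\zeta$ with $\zeta(x)>0$ and $w\pm\zeta\in\mathcal K$. Then $\psi^{\pi_k}(x)/\psi^{\pi_k}(-x)$ has limit points on both sides of one. Each state is asymptotically safer than the other, by a fixed factor, under infinitely many policies of the run.

## V. A Lower Bound for Greedy Updates

We now turn to speed, for the single integrator

$$dX=u\,dt+\sqrt{2/L}\,dW,\qquad U=[-1,1],\qquad\Omega=(-1,1). \tag{12}$$

Exact greedy policies are discontinuous here, so we first allow bounded measurable policies. The following classical property is related to the noncrossing argument of Karlin and McGregor [14].

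**Lemma 5 (Unimodality).** *For (12), if $0\le\beta\in C_0(\Omega)$ is quasi-concave, then so is $T_t^\pi\beta$.*

*Proof.* Write $b(s,\cdot)=T_s^\pi\beta$. Suppose that $x_1<x_2<x_3$ and $b(t,x_2)<c<\min\{b(t,x_1),b(t,x_3)\}$. For the diffusion stopped at the boundary, $b(t-r,X_r)$ is a bounded continuous martingale. By optional stopping, there is a continuous path from each $x_i$ along which it never equals $c$ on $[0,t]$. The middle path cannot meet either outer path. Their endpoints thus keep their order, which contradicts quasi-concavity of $\beta$. ∎

Under a threshold policy $\operatorname{sgn}(s-x)$, a positive iterate is analytic and nonconstant on each side of $s$. If it is quasi-concave, it therefore has a unique peak, and its derivative is nonzero almost everywhere. The next greedy policy is then the threshold policy at that peak, up to a null set.

**Theorem 4 (One Halving per Iteration).** *Fix $t>0$ and $0<x_0<\min\{1,t/8\}$. Apply greedy power-policy iteration to (12), starting from $\pi_0=\operatorname{sgn}(x_0-x)$ and $\psi_0=\psi^{\pi_0}$. As $L\to\infty$, the optimal rate satisfies $\gamma^*\sim Le^{-L}$, and*

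$$\frac{\gamma^{\pi_k}}{\gamma^*}=(1+o(1))\coth\big(2^{k+1}e^{-Lx_0}\big) \tag{13}$$

*uniformly for $0\le k\le L^2$. In particular, the first $k$ with $\gamma^{\pi_k}\le2\gamma^*$ is $Lx_0/\log2+O(1)$. The second eigenvalue of every $-\mathcal A^{\pi_k}$ is at least $L/4$.*

*Proof.* Multiply space and time by $L$. The domain becomes $(-L,L)$, the horizon becomes $\tau=Lt$, and the initial threshold becomes $s_0=Lx_0$. Rates are divided by $L$. Below, $\varepsilon$ denotes any quantity that is $O(e^{-cL})$, uniformly in the stated ranges.

*The spectrum.* The generator $\partial_x^2+\operatorname{sgn}(s-x)\partial_x$ is self-adjoint with respect to $d\mu_s=e^{-|x-s|}dx$. If $v$ vanishes at $s$ and $\pm L$, substituting $v=e^{|x-s|/2}h$ gives

$$\int(v')^2d\mu_s=\int\big((h')^2+h^2/4\big)dx\ge\tfrac14\int v^2d\mu_s .$$

By min–max, the second eigenvalue is at least $1/4$.

To find the first, put $F(y)=e^{-\alpha y}-e^{-(1-\alpha)y}$ and

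$$\phi_s(x)=\frac{F(L+x)}{F(L+s)}\quad(x\le s),\qquad \phi_s(x)=\frac{F(L-x)}{F(L-s)}\quad(x\ge s).$$

For $0<\alpha<1/2$, this is a positive eigenfunction with rate $\gamma(s)=\alpha(1-\alpha)$, provided

$$(F'/F)(L+s)+(F'/F)(L-s)=0 .$$

For $\alpha\le e^{s_0+2-L}$ and $|y-L|\le s_0+2$,

$$\frac{F'}{F}(y)=-\alpha+\frac{1-2\alpha}{e^{(1-2\alpha)y}-1}=-\alpha+e^{-y}(1+\varepsilon). \tag{14}$$

For $|s|\le s_0+1$, the intermediate value theorem gives a solution $\alpha=e^{-L}(1+\varepsilon)\cosh s$. Since $F(y)=1-e^{-y}+O(\alpha L)$ on $[0,2L]$, we obtain

$$\gamma(s)=e^{-L}(1+\varepsilon)\cosh s,\qquad \big\|\phi_s-(1-e^{|x|-L})\big\|\le CLe^{s_0-L}. \tag{15}$$

The policy with $s=0$ is greedy for its own eigenfunction. By the argument of Lemma 1(a), it is optimal.

*The peak of $\phi_s$.* Let $m=m(s)=-\operatorname{sgn}(s)\log\cosh s$ and $\eta=L^{-3}$. For large $L$, we claim that

$$\phi_s(m\pm\eta)-\phi_s(m\pm2\eta)\ge\tfrac14\eta^2e^{-L}. \tag{16}$$

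By symmetry, assume $s\ge0$, so that $-s\le m\le0$. Take $\eta\le|x-m|\le2\eta$. If $x\le s$, then (14) gives

$$\phi_s'/\phi_s=e^{-L-m}\big(e^{m-x}-1+\varepsilon\big).$$

If $x>s$, then $x\le2\eta$ and

$$\phi_s'/\phi_s=-e^{-L}\big(e^x-\cosh s+\varepsilon\big),\qquad e^x-\cosh s\ge x\ge\frac{x-m}2\ge\frac\eta2 .$$

In both cases, $\phi_s'$ has the sign of $m-x$ and magnitude at least $\eta e^{-L}/4$. Integration proves (16).

*The effect of a finite horizon.* Let $s_k$ be the threshold of $\pi_k$. Define positive multiples of the iterates by

$$v_0=\phi_{s_0},\qquad v_k=e^{\gamma(s_k)\tau}T_\tau^{\pi_k}v_{k-1}.$$

Suppose that $1\le k\le L^2$ and $|s_j|\le s_0+1$ for all $j\le k$. We have

$$v_j-\phi_{s_j}=e^{\gamma(s_j)\tau}T_\tau^{\pi_j}\big(v_{j-1}-\phi_{s_j}\big).$$

The semigroups are contractions, and the product of the factors $e^{\gamma(s_j)\tau}$ is $1+\varepsilon$. Summing the bounds in (15) therefore gives

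$$\|v_{k-1}-\phi_{s_k}\|\le CL^3e^{s_0-L}.$$

Now expand in $L^2(\mu_{s_k})$. For $\lambda\ge1/4$ and $\tau\ge2$, we have $\sqrt\lambda\,e^{-\lambda\tau}\le e^{-\tau/4}$. Hence

$$v_k=(1+\varepsilon)\phi_{s_k}+e_k,\qquad \|e_k'\|_{L^2(\mu_{s_k})}\le CL^3e^{s_0-L-\tau/4},$$

where $1+\varepsilon$ is a constant.

On $|x|\le s_0+2$, the density of $\mu_{s_k}$ is at least $e^{-2s_0-3}$. By Cauchy–Schwarz, the oscillation of $e_k$ within distance $2\eta$ of $m(s_k)$ is at most

$$CL^3e^{2s_0-\tau/4}e^{-L}=\varepsilon e^{-L},$$

because $x_0<t/8$. Comparing with (16) and using quasi-concavity, we find

$$|s_{k+1}-m(s_k)|\le2\eta. \tag{17}$$

This also holds for $k=0$, where there is no error term.

*The recursion.* Let $y_0=e^{s_0}$ and

$$y_{k+1}=\tfrac12\big(y_k+1/y_k\big).$$

Then $\log y_{k+1}=\log\cosh(\log y_k)$. Since $\log\cosh$ is 1-Lipschitz, (17) gives $\big||s_k|-\log y_k\big|\le2k\eta\le2/L$. As $1\le y_k\le y_0$, this also closes the induction on the bound $|s_k|\le s_0+1$.

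By (15), $\gamma(s_k)/\gamma(0)=(1+o(1))y_{k+1}$. The recursion has the solution $y_k=\coth(2^k\operatorname{artanh}e^{-s_0})$. Finally, $|d\log\coth z/d\log z|\le1$, so we may replace $\operatorname{artanh}e^{-s_0}$ by $e^{-s_0}$ uniformly in $k$. This proves (13). ∎

Formula (13) also holds for suitable runs with Lipschitz policies. Smooth $\pi_0$ within distance $h$ of its jump and start from its eigenfunction. If $s$ is a peak of $\psi_k$, use

$$\pi_{k+1}=(1-\chi)\pi_k+\chi\operatorname{sgn}(s-x),\qquad \chi=\min\{1,|x-s|/h\}.$$

By Lemma 5, this update satisfies (1) and is greedy outside an interval of length $2h$. Fix $L$ and let $h\to0$. Whenever the thresholds converge, Girsanov's theorem gives convergence of the operators $T_t^{\pi_k}$ in norm. The dominant eigenpairs, the next iterates, and their peaks then converge too. Induction over the first $L^2$ iterations gives (13) for sufficiently small $h=h(L)$.

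For any one of the threshold policies in Theorem 4, fixed-policy power iteration has an asymptotic error factor of at most $e^{-Lt/4+o(1)}$ per step. With policy updates, the threshold jumps from one side of the optimum to almost the opposite position, and the rate is only halved until it is close to optimal.

## VI. Conclusion

For full-rank noise on a bounded Lipschitz domain, power-policy iteration always produces valid certificates with converging rates. Its iterates converge under every permitted update rule when $\nu<n+2$, and in each dimension $n\ge2$ this guarantee fails at $\nu=n+2$. Even for a single integrator, the spectral gaps do not bound the number of greedy iterations needed to approach the optimal rate within a constant factor.

Two extensions are not addressed here. First, Theorems 1 and 2 rely on (2), so they do not cover every domain satisfying the exterior cone condition. Second, Theorem 3 uses the freedom in (1) and says nothing about greedy updates at or above the threshold.
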